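# SECOND DERIVATIVES OF THE STATE OF A NONSMOOTH SYSTEM GOVERNED BY A QUASI-LINEAR ELLIPTIC EQUATION

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We ask whether a control in $L^q$ produces a state in $W^{2,q}_{loc}$ for the equation $-\sum_i(a_i(y_{x_i}))_{x_i}=u$, where the $a_i$ are strongly monotone, of polynomial growth, and only locally Lipschitz. In the plane it does, for every $2\le q<\infty$. A bounded control then gives a locally log-Lipschitz gradient, and the logarithm can occur even where the control is constant. In dimension $n\ge3$ the answer is negative: for every $q>4$ there are piecewise linear $a_i$ and a bounded control whose state is not in $W^{2,q}_{loc}$.

**KEY WORDS AND PHRASES:** Quasi-linear equation, Nonsmooth coefficients, Calderón–Zygmund estimate, Optimal control.

**2020 AMS SUBJECT CLASSIFICATION CODES:** 35J62, 35B65, 49N60.

## 1. INTRODUCTION

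Let $\Omega\subset R^n$, $n\ge2$, be a bounded Lipschitz domain. Our state equation is

$$-\sum_{i=1}^n(a_i(y_{x_i}))_{x_i}=u\quad\text{in }\Omega,\tag{1.1a}$$

$$y=0\quad\text{on }\partial\Omega.\tag{1.1b}$$

The $a_i:R\to R$ are locally Lipschitz and, for some $p\ge2$ and $\eta,C>0$,

$$a_i(t)t\ge\eta|t|^p-C,\tag{1.2}$$

$$\eta\le\dot a_i(t)\le C(1+|t|^{p-2})\quad\text{a.e. on }R.\tag{1.3}$$

Each $u\in L^2(\Omega)$ has a unique state $y=\Theta(u)\in W^{1,p}_0(\Omega)$. This is the system of Gong and Fei [1], with the sign of the constant in (1.2) corrected. They study

$$(ocp)\qquad\min_{u\in L^2(\Omega)}G(\Theta(u))+\Phi(u).$$

We ask whether the state gains two derivatives over the control, as it does for the Laplacian:

$$u\in L^q(\Omega)\ \Longrightarrow\ \Theta(u)\in W^{2,q}_{loc}(\Omega)\ ?\tag{1.4}$$

The difficulty is that the coefficients $\dot a_i(y_{x_i})$ are only measurable, however smooth $u$ may be.

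For $q=2$, (1.4) is classical. When $p=2$, the theorem of Meyers [2] extends it slightly above 2, by an amount depending on the ellipticity. De Filippis, Kuusi and Mingione [3] recently proved second order Calderón–Zygmund theorems for nonlinear equations. For large $q$, no such theorem can cover all Lipschitz strongly monotone fluxes, even in the plane, by an example of Astala, Clop, Faraco, Jääskeläinen and Koski [4]. So the answer depends on the separated form of (1.1).

For that form with $n=2$ and $u=0$, Lledos [5] proves $C^1$ regularity of Lipschitz solutions under very weak hypotheses. Katgi [6] proves a two-point estimate for $a_1=a_2\in C^1$, which bounds $D^2y$ when the equation is uniformly elliptic. A single kink leads to the planar two-phase problem of Caffarelli, De Silva and Savin [7]. We know of no result deciding (1.4) for large $q$ and nonsmooth $a_i$.

We show that (1.4) holds for all $a_i$ satisfying (1.2), (1.3) and all $2\le q<\infty$ if and only if $n=2$. The positive part is Theorem 3.5. The negative results use the function

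$$a(t)=b_+t\ \ (t\ge0),\qquad a(t)=b_-t\ \ (t\le0),\qquad b_\pm>0,\quad b_+\ne b_-.\tag{1.5}$$

If $a_1=a_2=a$ in a disc, the Hessian can blow up logarithmically where $u\equiv1$ (Theorem 4.1). If we add further directions with $a_i(t)=t$, it can blow up like a power where $u\equiv0$, however small the kink is (Theorem 5.3). Suitable slopes then violate (1.4) for any given $q>4$. For $n\ge3$ and a given $q\in(2,4]$, we do not decide whether (1.4) holds for all $a_i$.

We write $y_i=y_{x_i}$, $y_{ij}=y_{x_ix_j}$ and $[f]_B=(|B|^{-1}\int_B|f|^2)^{1/2}$.

## 2. THE EXISTENCE OF SECOND DERIVATIVES

We begin with a standard lemma, which reduces the planar problem to the uniformly elliptic case.

**LEMMA 2.1.** Let $u\in L^2(\Omega)$ and $y=\Theta(u)$. Then:

1) $y\in H^2_{loc}(\Omega)$.

2) If $n=2$ and $u\in L^q(\Omega)$ with $q>2$, then $\nabla y\in L^\infty_{loc}(\Omega)$.

**PROOF.** Put $v=(y(\cdot+he_k)-y)/h$ and $u^h=\int_0^1u(\cdot+\tau he_k)\,d\tau$. Away from the boundary,

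$$-\sum_i(m_iv_i)_{x_i}=(u^h)_{x_k},\qquad\eta\le m_i\le C(1+|\nabla y|+|\nabla y(\cdot+he_k)|)^{p-2},$$

where $m_i$ is a difference quotient of $a_i$. Let $\zeta$ be a cutoff function. Testing with $\zeta^2v$ gives

$$\int\zeta^2\sum_im_iv_i^2\le C\int\zeta^2(u^h)^2+C\int|\nabla\zeta|^2v^2\sum_im_i.$$

By Hölder's inequality the right side is bounded as $h\to0$. This proves 1).

If $n=2$, it follows that $v$ and $m_i$ are bounded in $L^s_{loc}$ for every $s<\infty$. The function $z=\zeta v$ satisfies $\int\sum m_iz_i\varphi_i=\int(F\cdot\nabla\varphi+g\varphi)$ for $\varphi\in W_0^{1,p}$, where

$$F_i=m_iv\zeta_i-\delta_{ik}\zeta u^h,\qquad g=-u^h\zeta_k-\sum_im_iv_i\zeta_i.$$

Here $F$ is bounded in $L^q$ and $g$ in $L^{3/2}$. Stampacchia's truncation estimate [8] uses only the lower bound $m_i\ge\eta$, and it bounds $\|z\|_\infty$ independently of $h$. ∎

## 3. REGULARITY OF THE STATE IN THE PLANE

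Until Section 3.3, $y\in H^2_{loc}(U)$ solves (1.1a) in an open set $U\subset R^2$, and

$$K^{-1}\le\dot a_i\le K.\tag{3.1}$$

Constants depend only on $K$, and all discs are compactly contained in $U$. Fix Borel representatives of $\dot a_i$ satisfying (3.1) everywhere, and put $\alpha=\dot a_1(y_1)$, $\beta=\dot a_2(y_2)$. By the chain rule for Lipschitz functions of one variable,

$$\alpha y_{11}+\beta y_{22}=-u\quad\text{a.e.}$$

At each point let $\Pi$ be the plane of symmetric matrices $H$ with $\alpha H_{11}+\beta H_{22}=0$. Then

$$|H|^2\le-C\det H\qquad(H\in\Pi).\tag{3.2}$$

For a unit vector $\nu$ and $\lambda\ge0$, set

$$M_\nu=\begin{pmatrix}\alpha\nu_1&\nu_2\\ \nu_2&-\beta\nu_1\end{pmatrix},\qquad\mathcal H(\lambda\nu)=\lambda M_\nu^{-1}=\frac{\lambda}{\alpha\beta\nu_1^2+\nu_2^2}\begin{pmatrix}\beta\nu_1&\nu_2\\ \nu_2&-\alpha\nu_1\end{pmatrix}.$$

The map $\mathcal H$ stretches each ray by a smooth positive factor and then applies a linear isomorphism. Hence $\mathcal H:R^2\to\Pi$ is a bi-Lipschitz bijection, with constants depending only on $K$.

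**DEFINITION 3.1.** The *normalized Hessian* of $y$ is the field $W:U\to R^2$ given by

$$D^2y=\mathcal H(W)-\frac{u}{\alpha+\beta}I.$$

Its mean oscillation is $E(x,r)=\min_{w\in R^2}[W-w]_{B_r(x)}$.

Although $D^2y$ can jump at a kink, we shall see that the oscillation of $W$ decays. The proof has three parts.

### 3.1 A CACCIOPPOLI INEQUALITY

For a constant vector $w=\lambda\nu$, with any fixed $\nu$ if $w=0$, define

$$\phi_w(x)=\nu_1\big(a_1(y_1),-a_2(y_2)\big)+\nu_2\,(y_2,y_1)-\lambda x.$$

The same three fields enter the divided difference of [6].

**LEMMA 3.2.** For all $w,z\in R^2$,

$$|D\phi_w|\le C(|W-w|+|u|),\tag{3.3}$$

$$[W-w]_{B_{r/2}}\le C\big(r^{-1}[\phi_w-z]_{B_r}+[u]_{B_r}\big).\tag{3.4}$$

**PROOF.** We have

$$D\phi_w=M_\nu D^2y-\lambda I=M_\nu\Big(\mathcal H(W)-\mathcal H(w)-\frac{u}{\alpha+\beta}I\Big),$$

which gives (3.3). Since $-C\le\det M_\nu\le-1/C$ and $\mathcal H(W)-\mathcal H(w)\in\Pi$, (3.2) and Young's inequality give

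$$|W-w|^2\le C\det D\phi_w+Cu^2.$$

For every $\phi\in H^1_{loc}(U;R^2)$ and every cutoff function $\zeta\ge0$, integration by parts gives

$$\Big|\int\zeta^2\det D\phi\Big|\le2\int\zeta|\nabla\zeta|\,|\phi-z|\,|D\phi|.\tag{3.5}$$

Combine these inequalities with (3.3) and absorb $\int\zeta^2|W-w|^2$ to obtain (3.4). ∎

### 3.2 THE COMPARISON WITH SMOOTH COEFFICIENTS

**LEMMA 3.3.** Suppose that $a_i\in C^\infty$ and $u=0$. Then $|DW|^2\le-C\det DW$ a.e. Moreover there is $\gamma=\gamma(K)\in(0,1)$ with

$$E(x,\rho)\le C(\rho/r)^\gamma E(x,r)\qquad(0<\rho\le r).$$

**PROOF.** The solution is smooth by the De Giorgi–Nash and Schauder theorems. With $\tilde w=(y_{11}/\beta,\,y_{12})$ we have

$$W=\frac{\alpha\beta\tilde w_1^2+\tilde w_2^2}{|\tilde w|^2}\,\tilde w.$$

So $W$ is locally Lipschitz, and smooth where $W\ne0$. On $\{W=0\}$ we have $DW=0$ a.e.

Near a point where $W\ne0$, the map $x\mapsto(s,t)=\nabla y$ has a smooth inverse $X$. Regard $(P,R)=W/|W|^2$ as a function of $(s,t)$. By the definition of $\mathcal H$,

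$$DX=(D^2y)^{-1}=\begin{pmatrix}\dot a_1(s)P&R\\ R&-\dot a_2(t)P\end{pmatrix}.$$

Both rows are gradients, so

$$R_s=\dot a_1(s)P_t,\qquad R_t=-\dot a_2(t)P_s.\tag{3.6}$$

No second derivative of $a_i$ appears, and this is where the separated form is used. Systems of the form (3.6) go back to Bers and Gelbart [9].

By (3.6), $\det D(P,R)=-\dot a_2P_s^2-\dot a_1P_t^2$. Thus each of the three maps in

$$x\mapsto(s,t)\mapsto(P,R)\mapsto W$$

satisfies $|Df|^2\le-C\det Df$: the first by (3.2), and the last because it is an inversion. The same inequality follows for their composition.

Now (3.5) gives $\int\zeta^2|DW|^2\le C\int|\nabla\zeta|^2|W-z|^2$. With Poincaré's inequality on an annulus,

$$\int_{B_\rho}|DW|^2\le C\int_{B_{2\rho}\setminus B_\rho}|DW|^2.$$

Filling the hole and iterating, we get for $\rho\le r/2$

$$E(x,\rho)^2\le C\int_{B_\rho}|DW|^2\le C(\rho/r)^{2\gamma}\int_{B_{r/2}}|DW|^2\le C(\rho/r)^{2\gamma}E(x,r)^2.$$

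The case $\rho>r/2$ is trivial. ∎

**THEOREM 3.4.** Assume only (3.1). For $0<\rho\le r$,

$$E(x,\rho)\le C(\rho/r)^\gamma E(x,r)+C(r/\rho)^2[u]_{B_r(x)}.\tag{3.7}$$

Consequently,

$$\sup_{\rho\le r}E(x,\rho)\le CE(x,r)+C\sup_{\rho\le r}[u]_{B_\rho(x)}.\tag{3.8}$$

**PROOF.** We may assume $\rho<r/4$. Mollify $a_i$ as in [1]. The resulting $a_i^\epsilon$ satisfy (3.1) and $|a_i^\epsilon-a_i|\le K\epsilon$. Let $v\in y+H_0^1(B_r)$ solve $\sum_i(a_i^\epsilon(v_i))_{x_i}=0$. Denote by $V$ and $\phi_w^\epsilon$ the objects $W$ and $\phi_w$ formed with $v$ and $a_i^\epsilon$.

Put $d=[u]_{B_r}+\epsilon/r$. Testing both equations with $y-v$ gives $[\nabla y-\nabla v]_{B_r}\le Crd$. Hence

$$[\phi_w-\phi_w^\epsilon]_{B_r}\le Crd\qquad\text{for every }w\in R^2.\tag{3.9}$$

We use this twice, in place of a comparison of the Hessians.

First let $w$ and $z$ be the means of $W$ and $\phi_w$ over $B_r$. Apply (3.4) to $v$, and then use (3.9), Poincaré's inequality and (3.3):

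$$[V-w]_{B_{r/2}}\le C\big(r^{-1}[\phi_w-z]_{B_r}+d\big)\le C(E(x,r)+d).$$

By Lemma 3.3 there is $w'$ with

$$[V-w']_{B_{2\rho}}\le C(\rho/r)^\gamma(E(x,r)+d).$$

Next let $z'$ be the mean of $\phi^\epsilon_{w'}$ over $B_{2\rho}$, and exchange the roles of $y$ and $v$:

$$E(x,\rho)\le C\big(\rho^{-1}[\phi_{w'}-z']_{B_{2\rho}}+[u]_{B_{2\rho}}\big)\le C[V-w']_{B_{2\rho}}+C(r/\rho)^2d.$$

Combining the last two estimates and letting $\epsilon\to0$ proves (3.7). For (3.8), iterate (3.7) with a fixed ratio $\rho/r$ such that $C(\rho/r)^\gamma\le1/2$. ∎

### 3.3 THE $W^{2,q}$ REGULARITY

**THEOREM 3.5.** Let $n=2$, assume (1.2) and (1.3), and let $y=\Theta(u)$ with $u\in L^q(\Omega)$, $2<q<\infty$. Then:

1) $y\in W^{2,q}_{loc}(\Omega)$.

2) If $u\in L^\infty(\Omega)$, then $W$ is locally of bounded mean oscillation. For each $\Omega'\Subset\Omega$ there are $c,C>0$ such that $\exp(c|D^2y|)\in L^1(\Omega')$ and

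$$|\nabla y(x)-\nabla y(x')|\le C|x-x'|\log\frac1{|x-x'|}\qquad(x,x'\in\Omega',\ |x-x'|\le\tfrac12).\tag{3.10}$$

3) On any open set where $u=0$, the field $W$ is locally Hölder continuous.

**PROOF.** Let $U\Subset\Omega$. By Lemma 2.1, $y\in H^2(U)$ and $\nabla y$ is bounded on $U$. Changing $a_i$ outside a large interval, we may assume (3.1). Note that $|D^2y|\le C(|W|+|u|)$.

Take a square $\Sigma$ of diameter $r$ whose $r$-neighbourhood is compactly contained in $U$. Let $W^\sharp(x)$ be the supremum of the $L^1$ mean oscillations of $W$ over the subsquares of $\Sigma$ that contain $x$. By (3.8),

$$W^\sharp\le Cr^{-1}\|W\|_{L^2(U)}+C\,\mathcal M(u^2)^{1/2}\quad\text{on }\Sigma,$$

where $\mathcal M$ is the Hardy–Littlewood maximal operator. The right side is in $L^q(\Sigma)$ because $q>2$. The Fefferman–Stein theorem [10, Ch. 6] says that an integrable function on $\Sigma$ whose sharp function is in $L^q$ is itself in $L^q$. This proves 1).

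If $u$ is bounded, so is $W^\sharp$, and the John–Nirenberg inequality [10, Ch. 6] gives the exponential integrability. In particular $\|D^2y\|_{L^s(\Sigma)}\le Cs$ for $s\ge4$. Morrey's inequality then gives $|\nabla y(x)-\nabla y(x')|\le Cs|x-x'|^{1-2/s}$ on $\Sigma$. The choice $s=4+|\log|x-x'||$ yields (3.10).

Where $u=0$, (3.7) gives $E(x,\rho)\le C\rho^\gamma$ locally uniformly. Part 3) follows from Campanato's criterion [10, Ch. 5]. ∎

Part 3) refines the bound on $D^2y$ which, for $a_1=a_2$, follows from [6].

**COROLLARY 3.6.** Let $n=2$ and assume (1.2), (1.3). Let $G:L^2(\Omega)\to R$ be convex and continuous, and let $\Phi(u)=\frac12\|u-u_d\|_2^2$ with $u_d\in L^\infty(\Omega)$. Then every optimal control $\bar u$ of $(ocp)$ is bounded, so its state satisfies part 2) of Theorem 3.5.

**PROOF.** Let $T_t$ be truncation at height $t$, and let $z=\Theta(u)-\Theta(v)$. Testing with $T_tz$ and using Sobolev's inequality gives

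$$t^2|\{|z|>t\}|^{1/3}\le\|T_tz\|_6^2\le Ct\|u-v\|_1.$$

Hence $\|z\|_2\le C\|u-v\|_1$. Put $v_t=u_d+T_t(\bar u-u_d)$. Since $G$ is Lipschitz near $\Theta(\bar u)$, optimality gives, for large $t$,

$$t\|\bar u-v_t\|_1\le\Phi(\bar u)-\Phi(v_t)\le G(\Theta(v_t))-G(\Theta(\bar u))\le C\|\bar u-v_t\|_1.$$

So $\bar u=v_t$ for large $t$. ∎

## 4. A LOGARITHMIC SINGULARITY IN THE PLANE

For the Laplacian, the logarithm in (3.10) disappears when $u$ is Hölder continuous. Here it can remain when $u$ is locally constant.

**THEOREM 4.1.** Let $\Omega$ be the unit disc and $a_1=a_2=a$, with $a$ as in (1.5). There is $u\in L^\infty(\Omega)$, equal to 1 near the origin, whose state satisfies

$$\nabla y(x)=c_0\log\frac1{|x|}\,(x_2,x_1)+o\Big(|x|\log\frac1{|x|}\Big)\quad(x\to0),\qquad c_0=\frac2\pi\big(b_+^{-1/2}-b_-^{-1/2}\big)^2.$$

**PROOF.** We follow the coefficient of $x_1x_2$ from scale to scale, as Andersson, Shahgholian and Weiss [11] do for the unstable obstacle problem. Constants depend only on $b_\pm$.

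Let $\zeta\in C_0^\infty(\Omega)$ be radial and equal to 1 on $B_{3/4}$. For $N>0$ and $c\in R$, put

$$y^0=\zeta\cdot\big(Nx_1x_2+c(x_1+x_2)\big),\qquad u=1-\sum_i(a(y^0_i))_{x_i},\qquad y=\Theta(u).$$

Then $u$ is bounded, $u=1$ on $B_{3/4}$, and $\|y-y^0\|_{H^1_0}\le C$. By uniqueness, $y$ is symmetric in $x_1,x_2$.

Let $Q(x)=a(x_1)x_1+a(x_2)x_2$, a function of class $C^{1,1}$. Fix a smooth $h\ge0$ such that $h(Q)$ has compact support in $B_1$ and integral 1. Define

$$\mu(r)=r^{-2}\int y_{12}\,h(Q/r^2)\,dx.$$

**STEP 1. Bounds independent of $N$ and $c$.** Apply (3.4) on $B_{3/4}$ with $w=(0,N)$ and $z=(c,c)$. There $|\phi_w-z|=|\nabla(y-y^0)|$, so $[W-(0,N)]_{B_{3/8}}\le C$. By (3.8), $E(x,\rho)\le C$ for $|x|\le1/4$ and $\rho\le1/8$. By the John–Nirenberg inequality, the $L^4$ mean oscillation of $W$ on $B_r$ is at most $C$ for $r\le r_1=1/32$.

The component $W_1$ changes sign when $x_1$ and $x_2$ are exchanged. So the mean of $W$ over $B_r$ has the form $(0,m)$. Moreover $\mathcal H(0,m)=mD^2(x_1x_2)$ for all $\alpha,\beta$. It follows that $|\mu(r)-m|\le C$ and

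$$r^{-2}\int_{B_r}\big|D^2(y-\mu(r)x_1x_2)\big|^4\le C\quad(r\le r_1),\qquad|\mu(r_1)-N|\le C.\tag{4.1}$$

**STEP 2. The choice of $c$.** By (4.1), $y-y^0$ is bounded in $W^{2,4}(B_{r_1})$, which embeds compactly in $C^1$. Also $y$ depends continuously on $c$ in $H_0^1$. Hence $y_1(0)$ is continuous in $c$, and $|y_1(0)-c|\le C$. Choose $c$ with $y_1(0)=0$. By symmetry $\nabla y(0)=0$, so (4.1) and Morrey's inequality give

$$|\nabla y(x)-\mu(r)(x_2,x_1)|\le Cr\qquad(|x|\le r\le r_1).\tag{4.2}$$

**STEP 3. An identity for $\mu'$.** The operator $L=\dot a(x_2)\partial_1^2+\dot a(x_1)\partial_2^2$ is formally self-adjoint. For smooth $g$,

$$L\big(x_1x_2\,g(Q)\big)=a(x_1)a(x_2)\big(12g'(Q)+4Qg''(Q)\big).$$

Two integrations by parts give $\mu(r)=4r^{-6}\int y\,a(x_1)a(x_2)h''(Q/r^2)$. Differentiating in $r$, we obtain

$$r\mu'(r)=\int y\,L\Psi_r=\int\Psi_r\,Ly,\qquad\Psi_r=-2r^{-4}x_1x_2\,h'(Q/r^2).\tag{4.3}$$

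In each quadrant, substitute $X_i=\dot a(x_i)^{1/2}|x_i|$. This gives

$$\int\Psi_r=\frac12\big(b_+^{-1}-b_-^{-1}\big)^2\int_0^\infty h,\qquad1=\int h(Q)=\frac\pi4\big(b_+^{-1/2}+b_-^{-1/2}\big)^2\int_0^\infty h.$$

Therefore $\int\Psi_r=c_0$.

**STEP 4. The growth of $\mu$.** Suppose $\mu(r)>0$. By (4.2), $y_1$ has the sign of $x_2$ and $y_2$ has the sign of $x_1$ on $B_r$, outside two strips of total area at most $Cr^2/\mu(r)$. Off these strips $Ly=-1$. On them $|Ly+1|\le C(|y_{11}|+|y_{22}|)$. Since $|\Psi_r|\le Cr^{-2}$, (4.1), (4.3) and the Cauchy–Schwarz inequality give

$$|r\mu'(r)+c_0|\le C\mu(r)^{-1/2}.$$

Take $N$ so large that the right side is less than $c_0/2$ at $r=r_1$. Then $\mu$ increases as $r$ decreases, and $-r\mu'\ge c_0/2$ on $(0,r_1]$. Hence $\mu\to\infty$ and $-r\mu'\to c_0$ as $r\to0$. So $\mu(r)/\log(1/r)\to c_0$, and (4.2) with $r=|x|$ completes the proof. ∎

## 5. POWER SINGULARITIES IN HIGHER DIMENSION

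In this section $n\ge3$ and

$$a_1=a_2=a\ \text{ as in (1.5)},\qquad a_i(t)=t\quad(i\ge3).\tag{5.1}$$

Replacing $y$ by $-y$ exchanges $b_+$ and $b_-$, so we assume $b_+>b_-$. Put $A_\pm=1+b_\pm$ and $A(t)=1+\dot a(t)$. A function $Y(x_1+x_3,x_2+x_3)$ with $Y\in H^2_{loc}(R^2)$ solves (1.1a) with $u=0$ when

$$A(Y_1)Y_{11}+2Y_{12}+A(Y_2)Y_{22}=0\quad\text{a.e.}\tag{5.2}$$

We obtain $Y$ as the Legendre transform of a homogeneous solution of the linear equation

$$A(t)Z_{ss}-2Z_{st}+A(s)Z_{tt}=0.\tag{5.3}$$

This is a problem with intersecting interfaces, of the kind studied by Kellogg [12].

### 5.1 THE LINEAR PROBLEM

In each open quadrant of the $(s,t)$ plane, define $\omega\in(0,\pi)$, $g>0$ and a complex variable $z$ by

$$\cos\omega=\frac{\operatorname{sgn}(st)}{\sqrt{A(s)A(t)}},\qquad g=\sqrt{A(s)A(t)-1},\qquad z=\sqrt{A(s)}\,|s|+e^{i\omega}\sqrt{A(t)}\,|t|.$$

The quadrant becomes a sector of opening $\omega$, and (5.3) becomes Laplace's equation. The modulus $|z|$ is continuous across the axes.

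Let $\theta$ be the total angle swept by $z$ as $(s,t)$ turns counterclockwise from the ray $s=t>0$, so that $d\theta=\operatorname{sgn}(st)\,d\arg z$. For $Z=|z|^kf(\theta)$, the one-sided derivatives on the axes are

$$\sqrt{A(s)}\,Z_t=\operatorname{sgn}(s)|z|^{k-1}(kf+gf')\quad\text{on }t=0,$$

$$\sqrt{A(t)}\,Z_s=\operatorname{sgn}(t)|z|^{k-1}(kf-gf')\quad\text{on }s=0.$$

Thus $Z$ is $C^1$ across the axes exactly when $f$ and $gf'$ are continuous.

The half-plane $t\ge s$ consists of three sectors, with openings and values of $g$ given by

$$\ell_1=\tfrac12\arccos\frac1{A_+},\qquad\ell_2=\arccos\frac{-1}{\sqrt{A_+A_-}},\qquad\ell_3=\tfrac12\arccos\frac1{A_-},$$

$$g_1=\sqrt{A_+^2-1},\qquad g_2=\sqrt{A_+A_--1},\qquad g_3=\sqrt{A_-^2-1}.$$

In sector $j$ take $f=c_j\cos\psi$, where $c_j>0$, $\psi'=k$ and $\psi(0)=0$. For $\lambda>0$, let $F_\lambda$ be the increasing homeomorphism of $R$ that fixes the multiples of $\pi/2$ and satisfies $\tan F_\lambda(\psi)=\lambda\tan\psi$. The matching conditions hold, for a suitable $c_{j+1}>0$, if $\psi$ jumps to $F_{g_j/g_{j+1}}(\psi)$ at the $j$th interface. The final value of $\psi$ is then

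$$\Lambda(k)=k\ell_3+F_{g_2/g_3}\big(k\ell_2+F_{g_1/g_2}(k\ell_1)\big).$$

This function is continuous in $(k,b_+,b_-)$ and increases strictly from 0 to $\infty$ with $k$. Let $k=k(b_+,b_-)$ be the root of $\Lambda(k)=2\pi$. It is continuous in $b_\pm$.

For this $k$, $f'$ vanishes at both ends. The exchange of $s$ and $t$ acts on the first and third quadrants as reflection in the bisector of the $z$-sector. So $Z$ extends to a symmetric function on $R^2$, of class $C^1$ away from 0. In each quadrant it has the form $\operatorname{Re}(cz^k)$ with $c\ne0$. It vanishes on exactly four rays, because $\psi$ passes each of $\pi/2$ and $3\pi/2$ once.

**LEMMA 5.1.** We have $k>2$ whenever $b_+>b_-$, and $k$ takes every value in $(2,3)$.

**PROOF.** Suppose $k=2$. Then $Z$ is symmetric, $C^1$, and quadratic in each quadrant. Hence $Z=d(s)s^2+d(t)t^2+mst$, where $m$ is constant and $d=d_\pm$ according to the sign of its argument. Equation (5.3) gives

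$$2A_+d_+=2A_-d_-=A_-d_++A_+d_-=m.$$

So $m(A_+/A_-+A_-/A_+-2)=0$. This forces $m=0$ and $Z=0$, a contradiction. Thus $k\ne2$.

Now fix $k_0\in(2,3)$ and $A_-=1/\cos(\pi/k_0)$, and let $A_+\to\infty$. Then $\ell_1\to\pi/4$, $\ell_2\to\pi/2$, $\ell_3=\pi/(2k_0)$, and both ratios $g_j/g_{j+1}$ tend to $\infty$. As $\lambda\to\infty$, $F_\lambda$ tends locally uniformly to $\pi/2$ on $(0,\pi)$ and to $3\pi/2$ on $(\pi,2\pi)$. Therefore

$$\Lambda(\kappa)\to\frac{3\pi}2+\frac{\pi\kappa}{2k_0}\qquad(2<\kappa<3),$$

and so $k\to k_0$.

The set $\{b_+>b_->0\}$ is connected. The range of $k$ on it is therefore an interval which omits 2 and whose closure contains $(2,3)$. Both assertions follow. ∎

### 5.2 THE SINGULAR STATE

Put $\sigma=(k-2)/(k-1)\in(0,1)$. We write $\asymp$ for two-sided bounds with positive constants.

**LEMMA 5.2.** Equation (5.2) has a solution $Y\in C^1(R^2)\cap H^2_{loc}(R^2)$, positively homogeneous of degree $2-\sigma$, with $|D^2Y(x)|\asymp|x|^{-\sigma}$ a.e.

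**PROOF.** Write $\xi=(s,t)$. Since $Z=\operatorname{Re}(cz^k)$ with $c\ne0$ in each quadrant,

$$|\nabla Z|\asymp|\xi|^{k-1},\qquad|D^2Z|^2\asymp-\det D^2Z\asymp|\xi|^{2k-4}.\tag{5.4}$$

Euler's identity gives $D^2Z\,\xi=(k-1)\nabla Z$. Hence, along the unit circle and off the axes,

$$\frac{d\arg\nabla Z}{d\arg\xi}=\frac{\det D^2Z}{(k-1)|\nabla Z|^2}<0.$$

The continuous function $\arg\nabla Z-\arg\xi$ is thus strictly decreasing. It equals $\pi/2$ modulo $\pi$ exactly at the four zeros of $\xi\cdot\nabla Z=kZ$. So it decreases by $4\pi$ in one turn, and $\arg\nabla Z$ decreases by $2\pi$. By homogeneity, $\nabla Z$ is a homeomorphism of the plane. It is a diffeomorphism on each open quadrant.

Define $Y(x)=x\cdot\xi-Z(\xi)$ for $x=\nabla Z(\xi)$. This function is homogeneous of degree $k/(k-1)=2-\sigma$. Off four rays we have $\nabla Y=\xi$ and $D^2Y=(D^2Z)^{-1}$. So (5.3) becomes (5.2), and (5.4) gives $|D^2Y|\asymp|x|^{-\sigma}$. Since $\xi$ is continuous in $x$ and $\sigma<1$, we have $Y\in C^1\cap H^2_{loc}$. ∎

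**THEOREM 5.3.** Let $n\ge3$, let $a_i$ be given by (5.1), and let $x_0\in\Omega$. There are $\sigma=\sigma(b_+,b_-)\in(0,1)$, an affine subspace $S$ of codimension two through $x_0$, and a control $u\in L^\infty(\Omega)$ vanishing near $x_0$, such that $y=\Theta(u)$ satisfies

$$|D^2y(x)|\asymp\operatorname{dist}(x,S)^{-\sigma}\quad\text{a.e. near }x_0.$$

Hence $y\notin W^{2,q}_{loc}(\Omega)$ for $q\ge2/\sigma$. Every $\sigma\in(0,1/2)$ occurs for suitable $b_\pm$. In particular, for each $q>4$ there are slopes for which (1.4) fails.

**PROOF.** Take $x_0=0$, and put $x'=(x_1+x_3,x_2+x_3)$, $x''=(x_3,\dots,x_n)$ and $S=\{x'=0\}$. Choose smooth cutoff functions $\zeta(x')$ and $\chi(x'')\ge0$, equal to 1 near 0, whose product has compact support in $\Omega$. Set

$$y=\chi(x'')\zeta(x')Y(x'),\qquad u=-\sum_i(a_i(y_i))_{x_i}.$$

Then $y\in H_0^2(\Omega)$ and $y=\Theta(u)$. Outside any neighbourhood of $S$, $D^2y$ is bounded, and so is $u$.

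Near $S$ we have $\zeta=1$. There $a(\chi Y_i)=\chi a(Y_i)$, because $a$ is positively homogeneous. Since $\chi$ does not depend on $x_1,x_2$, equation (5.2) gives

$$u=-2\chi_{x_3}(Y_1+Y_2)-Y\Delta\chi.$$

This is bounded and vanishes near 0. The remaining assertions follow from Lemmas 5.1 and 5.2. ∎

The pairs in Theorems 4.1 and 5.3 are optimal for $(ocp)$ when they are taken as the targets in $G=\frac12\|y-y_d\|_2^2$ and $\Phi=\frac12\|u-u_d\|_2^2$. So the modulus (3.10) in Corollary 3.6 cannot be improved, and the regularity of the optimal state stated there fails for $n\ge3$.

## REFERENCES

[1] GONG, L. and FEI, P., Optimal control of nonsmooth system governed by quasi-linear elliptic equations, *Internat. J. Math. & Math. Sci.* **20** (1997), 339–346.

[2] MEYERS, N.G., An $L^p$-estimate for the gradient of solutions of second order elliptic divergence equations, *Ann. Scuola Norm. Sup. Pisa* **17** (1963), 189–206.

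[3] DE FILIPPIS, C., KUUSI, T. and MINGIONE, G., Nonlinear Calderón–Zygmund theorems, arXiv:2612.00590 (2026).

[4] ASTALA, K., CLOP, A., FARACO, D., JÄÄSKELÄINEN, J. and KOSKI, A., Improved Hölder regularity for strongly elliptic PDEs, arXiv:1906.10906 (2019).

[5] LLEDOS, B., $C^1$ regularity for solutions of planar generalized orthotropic equations, arXiv:2612.26933 (2026).

[6] KATGI, Y., Sharp gradient regularity for planar orthotropic $p$-harmonic functions, arXiv:2612.15237 (2026).

[7] CAFFARELLI, L., DE SILVA, D. and SAVIN, O., Two-phase anisotropic free boundary problems and applications to the Bellman equation in 2D, arXiv:1604.04499 (2016).

[8] STAMPACCHIA, G., Le problème de Dirichlet pour les équations elliptiques du second ordre à coefficients discontinus, *Ann. Inst. Fourier* **15** (1965), 189–258.

[9] BERS, L. and GELBART, A., On a class of functions defined by partial differential equations, *Trans. Amer. Math. Soc.* **56** (1944), 67–93.

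[10] GIAQUINTA, M. and MARTINAZZI, L., *An Introduction to the Regularity Theory for Elliptic Systems, Harmonic Maps and Minimal Graphs*, 2nd ed., Edizioni della Normale, Pisa, 2012.

[11] ANDERSSON, J., SHAHGHOLIAN, H. and WEISS, G.S., Uniform regularity close to cross singularities in an unstable free boundary problem, *Comm. Math. Phys.* **296** (2010), 251–270.

[12] KELLOGG, R.B., On the Poisson equation with intersecting interfaces, *Applicable Anal.* **4** (1974/75), 101–129.
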